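# Finite Sample Convergence of the Membership Set without Periodicity of the Regressor

Claude

*Autonomous unpublished manuscript*

The diameter of the membership set is studied for a system with $m$ parameters, bounded disturbance, and $l_2$ bounded parameter uncertainty. The regressor is deterministic and persistently exciting with condition number at most $\kappa^2$, but it need not be periodic. The errors are independent in time and come within a given tolerance of each extreme value with probability at least $p$. It is proved that the diameter bound known for periodic regressors, enlarged by any fixed factor greater than one, holds with probability at least $1-\zeta$ after $O\big(p^{-1}\{\min(\kappa^2,m)+\ln(m/\zeta)\}\big)$ excitation windows. This order is shown to be optimal in the worst case when $\zeta\le 1/2$ and $p$ is small. A bound with additional logarithmic factors is also obtained for persistently exciting regressors generated in closed loop.

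**Key Words:** Set membership identification, diameter, persistent excitation, sample complexity, stochastic setting.

## 1. Introduction

In identification with bounded errors, the parameters which the data cannot exclude form the membership set. This set is known to shrink to the true parameter when the regressor is persistently exciting (PE) and the errors approach their bounds at random$^{1),2)}$. Kitamura and Fujisaki$^{3)}$ made this quantitative for systems with both disturbance and parameter uncertainty. Their main theorem assumes a deterministic PE regressor of period $n$. It bounds the diameter after $\ell$ periods with confidence $\{1-2(1-p)^\ell\}^n$, where $p$ is a lower bound on the probability of a nearly extreme error of either sign. Thus a risk $\zeta$ is met with about $p^{-1}\ln(n/\zeta)$ periods.

Other finite sample bounds for PE regressors were given by Akçay$^{4)}$ and by Kitamura, Fujisaki and Bai$^{5)}$. More recently, Li et al.$^{6)}$ and Xu and Li$^{7)}$ treated nonperiodic regressors, including feedback and vector outputs, and Zeng et al.$^{8)}$ showed that the resulting rate in the number of samples is optimal. The bounds in 6) and 7) come from a covering of the unit sphere. For a scalar output with $m$ parameters, they multiply $(1-p)^\ell$ by a factor exponential in $m$, where $\ell$ now counts excitation windows. They are therefore informative only when $p\ell$ is at least of order $m$, whereas order $\ln n$ suffices in the periodic case. To our knowledge, it has not been determined how much of this gap is real.

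In this paper, we answer this question for deterministic PE regressors and errors independent in time. Let $\kappa^2$ be the ratio of the upper and lower excitation levels, and fix $0<\gamma<1$. We prove that the diameter bound of 3), multiplied by $1+\gamma$, fails with probability at most $(1-p)^{(1-\gamma)\ell}$ as soon as

$$p\ell\ \ge\ C_\gamma\{\min(\kappa^2,m)+\ln m\},$$

where $C_\gamma$ depends only on $\gamma$. For bounded $\kappa$, the required number of windows is thus logarithmic in $m$ instead of linear. For small $p$, neither term can be removed. Notice that $\kappa^2$ and $\ln m$ are added. Matrix concentration$^{9),10)}$ would give their product, and it does not apply directly, because an extreme error constrains the parameter from one side only.

We first reduce the problem to a random polyhedron and derive an elementary bound, which handles the case $\kappa^2\ge m$. We then prove the main theorem by an entropy argument, and state a matching lower bound and a weaker bound for closed loop data. The constant $C_\gamma$ is large, so the elementary bound is the one suited to small $m$. A numerical example illustrates its use.

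## 2. The Membership Set

We consider the system

$$y_i=\phi_i^T(\theta+\eta_i)+v_i,\qquad |v_i|\le\epsilon,\quad \|\eta_i\|\le\delta,\qquad i=1,\dots,N. \tag{1}$$

Here $y_i\in\mathbf R$ and $\phi_i\in\mathbf R^m$ are measured, $\theta$ is to be identified, and $\|\cdot\|$ is the $l_2$ norm. The disturbance $v_i$ and the parameter uncertainty $\eta_i$ are unknown, while $\epsilon$ and $\delta$ are known. The membership set is$^{3)}$

$$\Omega^N\doteq\{\hat\theta:\ |y_i-\phi_i^T\hat\theta|\le\epsilon+\delta\|\phi_i\|,\ \ i=1,\dots,N\},$$

and $\operatorname{dia}\Omega^N$ denotes its $l_2$ diameter.

**Definition 1.** The regressor is PE if there are $0<\alpha\le\beta$ and $n\ge m$ such that

$$\alpha^2I\le\sum_{i=i_0}^{i_0+n-1}\phi_i\phi_i^T\le\beta^2I\quad\text{for every } i_0\ge1. \tag{2}$$

Let $N=\ell n$, and divide the time axis into the windows $I_b=\{(b-1)n+1,\dots,bn\}$, $b=1,\dots,\ell$. Our upper bounds use (2) only on these windows. We write

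$$\kappa\doteq\beta/\alpha,\qquad m_e\doteq\min(\kappa^2,m).$$

**Definition 2.** Let $\rho,\mu\ge0$ be tolerances, not both zero, and put $\rho_i\doteq\rho+\mu\|\phi_i\|$. For a sign $\sigma=\pm$, a *hit* $(i,\sigma)$ is the event

$$\sigma(v_i+\phi_i^T\eta_i)\ge\epsilon+\delta\|\phi_i\|-\rho_i,$$

and $\xi_i^\sigma$ is its indicator. For $0<p<1$, the bounds are *$p$-tight* if $\operatorname{Prob}\{\xi_i^\sigma=1\}\ge p$ for all $i$ and $\sigma$.

**Assumption A.** The regressor is deterministic and PE, the pairs $(v_i,\eta_i)$, $i=1,\dots,N$, are independent, and the bounds are $p$-tight.

By Lemma 1 of 3), the hypotheses of the main theorem there imply Assumption A with $p=p_v(\rho)p_\eta(\mu)$ in the notation of that paper. We do not need $v_i$ to be independent of $\eta_i$.

The diameter will be compared with $2r$, where

$$r\doteq\frac{\sqrt n\,\rho+\sqrt m\,\mu\beta}{\alpha}.$$

Since $m\le n$, the number $2r$ never exceeds the bound $2\sqrt n(\rho+\mu\beta)/\alpha$ of 3). Let us introduce the random polyhedron

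$$X\doteq\{x\in\mathbf R^m:\ \sigma\phi_i^Tx\le\rho_i\ \text{ whenever }\xi_i^\sigma=1\},$$

which contains the origin.

**Lemma 1.** If $\operatorname{dia}\Omega^N>2R$, then $X$ contains a point of norm greater than $R$. For a PE regressor,

$$\sum_{i\in I_b}\rho_i^2\le\alpha^2r^2\quad\text{for every } b. \tag{3}$$

*Proof:* Let $\hat\theta\in\Omega^N$ and $x=\theta-\hat\theta$. Then $\sigma(\phi_i^Tx+v_i+\phi_i^T\eta_i)\le\epsilon+\delta\|\phi_i\|$, so a hit $(i,\sigma)$ gives $\sigma\phi_i^Tx\le\rho_i$. Hence $\theta-\Omega^N\subset X$, which proves the first claim. The trace of (2) gives $\sum_{i\in I_b}\|\phi_i\|^2\le m\beta^2$, and (3) follows from the triangle inequality. $\square$

## 3. The Size of the Membership Set

We begin with a probability bound which does not involve $\kappa$. Its proof adapts the thinning argument of Clarkson and Shor$^{11)}$. For identically distributed samples, closely related estimates are due to Campi and Garatti$^{12)}$ and to Hayakawa, Lyons and Oberhauser$^{13)}$.

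**Theorem 1.** Let Assumption A hold. Let $\mathcal A$ be a finite set of unit vectors such that $\max_{a\in\mathcal A}a^Tx\ge s\|x\|$ for all $x$, where $s>0$. Then, for $0<q\le1$,

$$\operatorname{Prob}\{\operatorname{dia}\Omega^N>2r/s\}\le|\mathcal A|\,q^{-m}(1-p)^{(1-q)\ell}. \tag{4}$$

*Proof:* Fix $a\in\mathcal A$ and $R>r$. Whenever $X\cap\{x:a^Tx\ge R\}$ is nonempty, let $x^*$ be its point of least norm. Fix one of the finitely many possible values $z$ of $x^*$. Then $a^Tz=R$, because $X$ is convex and contains the origin. Put

$$V=\{i:|\phi_i^Tz|>\rho_i\},\qquad \sigma_i=\operatorname{sign}\phi_i^Tz\quad(i\in V).$$

Since $\|z\|>r$, (2) and (3) show that $V$ meets every window. Thus $|V|\ge\ell$.

By the optimality conditions, $x^*=z$ if and only if the following two events occur.

- $E_1$: $\xi_i^{\sigma_i}=0$ for all $i\in V$.
- $E_2$: $z$ lies in the cone generated by $a$ and those vectors $-\sigma\phi_i$ for which $\xi_i^\sigma=1$ and $\sigma\phi_i^Tz=\rho_i$.

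These events are independent, since $E_2$ involves only indices outside $V$.

Now retain each hit independently with probability $q$, and let $\operatorname{Prob}'$ refer to the retained hits. By Carathéodory's theorem, $E_2$ is witnessed by at most $m$ hits. Hence $\operatorname{Prob}'(E_2)\ge q^m\operatorname{Prob}(E_2)$. With $p_i=\operatorname{Prob}\{\xi_i^{\sigma_i}=1\}\ge p$, the inequality $(1-p_i)^q\le1-qp_i$ gives

$$\operatorname{Prob}(E_1)=\prod_{i\in V}(1-p_i)\le(1-p)^{(1-q)\ell}\operatorname{Prob}'(E_1).$$

Therefore

$$\operatorname{Prob}\{x^*=z\}\le q^{-m}(1-p)^{(1-q)\ell}\operatorname{Prob}'\{x^*=z\}.$$

We sum over $z$ and let $R\downarrow r$. It follows that $X$ has a point with $a^Tx>r$ with probability at most $q^{-m}(1-p)^{(1-q)\ell}$. Summation over $a$ and Lemma 1 give (4). $\square$

For $0<\gamma<1$, the unit sphere has a $\sqrt\gamma$-net with at most $(3/\sqrt\gamma)^m$ points. This net is admissible for $s=1/(1+\gamma)\le1-\gamma/2$. Taking $q=\gamma/2$, we obtain

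$$\operatorname{Prob}\{\operatorname{dia}\Omega^N>2(1+\gamma)r\}\le(6\gamma^{-3/2})^m(1-p)^{(1-\gamma/2)\ell}. \tag{5}$$

This bound still requires $p\ell$ of order $m$.

## 4. Convergence Property of the Membership Set

To go below order $m$, we suppose that $X$ contains a long vector with an appreciable probability, and reveal information about this vector in stages. At each stage, we balance the growth of its conditional mean against the entropy spent. The idea of this trade is taken from the pinning lemma$^{14)}$ and from Eldan's measure decompositions$^{15)}$. Here it is carried out at all scales, and the inspection of a sample is allowed as a second kind of move.

Let Assumption A hold, and fix $0<\gamma<1$. Define

$$\lambda\doteq-\ln(1-p)\ge p,\qquad \chi\doteq\frac{12\kappa}{\gamma}\sqrt{\frac\lambda p},\qquad w_k\doteq\frac{4^{1-k}}{\gamma\lambda\ell}\quad(k\ge0).$$

We first normalize the description of $X$. Dividing all $(\phi_i,\rho_i)$ by $\alpha$ and then rescaling $x$, we may assume

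$$I\le G_b\doteq\sum_{i\in I_b}\phi_i\phi_i^T\le\kappa^2I,\qquad\sum_{i\in I_b}\rho_i^2\le r^2,\qquad r=\frac1{1+\gamma}. \tag{6}$$

Next, put $\nu\doteq m(m+1)/2+1\le2m^2$. By Carathéodory's theorem, $\sum_{i\in I_b}(\phi_i\phi_i^T,\rho_i^2)$ is a combination of at most $\nu$ of its terms with weights $s_i>0$. We replace the corresponding $(\phi_i,\rho_i)$ by $\sqrt{s_i}(\phi_i,\rho_i)$, keep their hits, and delete the other indices. This preserves (6) and can only enlarge $X$. We may therefore assume $|I_b|\le\nu$. Note that (6) implies $\|\phi_i\|\le\kappa$.

For $J\subset I_b$, let $\Pi_J$ be the orthogonal projection onto the span of the vectors $\psi_i=G_b^{-1}\phi_i$, $i\in J$. We have $z=\sum_{i\in I_b}\psi_i\phi_i^Tz$ and $\sum_{i\in I_b}\psi_i\psi_i^T=G_b^{-1}\le I$. Hence $\|z-\Pi_Jz\|^2\le\|\sum_{i\in I_b\setminus J}\psi_i\phi_i^Tz\|^2\le\sum_{i\in I_b\setminus J}(\phi_i^Tz)^2$, that is,

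$$\|z\|^2\le\|\Pi_Jz\|^2+\sum_{i\in I_b\setminus J}(\phi_i^Tz)^2\quad\text{for all } z\in\mathbf R^m. \tag{7}$$

Let $\omega_i=(\xi_i^+,\xi_i^-)$ have law $P_i$. The outcomes $\omega=(\omega_i)$ of positive probability form a finite space with the product law $P$. Let $F$ be the event that $X$ contains a unit vector. For each $\omega\in F$, select such a vector $x(\omega)$.

**Definition 3.** A *cell* is a pair $(C,T)$ of a nonempty event $C\subset F$ and an index set $T$ such that $\omega_i$ is constant on $C$ for every $i\in T$. Its mean and cost are

$$u(C)\doteq E[x\mid C],\qquad A(C,T)\doteq\ln\frac{\prod_{i\in T}P_i(\omega_i)}{P(C)}+\Big(1-\frac\gamma4\Big)\lambda|T|.$$

A *splitting* of $(C,T)$ is a family of cells $(C_j,T_j)$ such that the $C_j$ partition $C$ and $T_j\supset T$. For $w>0$, its *$w$-value* is

$$\sum_jP(C_j\mid C)\,\{\|u(C_j)\|^2-wA(C_j,T_j)\}.$$

A cell is *$w$-stable* if no splitting has a larger $w$-value than the trivial splitting, which consists of the cell itself.

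The logarithm in the cost is nonnegative, since the numerator is the probability of an event containing $C$. Every cell has a splitting of maximal $w$-value, since there are finitely many splittings. All cells of such a splitting are $w$-stable, because otherwise a further splitting would increase the value.

**Lemma 2.** Let $(C,T)$ be $w$-stable, and take all expectations conditionally on $C$. For a partition $\{C_j\}$ of $C$, let $\Delta$ be the random vector equal to $u(C_j)-u(C)$ on $C_j$.

(a) $E\|\Delta\|^2\le wH$, where $H=-\sum_jP(C_j\mid C)\ln P(C_j\mid C)$.

(b) If $C'\subset C$ and $\pi=P(C'\mid C)$, then $\|E[(x-u(C))1_{C'}]\|\le\sqrt{2w}\,\pi^{3/4}$.

(c) $|\phi_i^Tu(C)|\le\rho_i+\chi\sqrt w$ for all $i\notin T$.

(d) If $J$ is a random subset of a fixed window $I_b$ and is constant on each $C_j$, then

$$E\|\Pi_J\Delta\|^2\le4w\{1+(2+\ln\nu)E|J|\}.$$

*Proof:* (a) The splitting $(C_j,T)$ increases the expected squared norm of the mean by $E\|\Delta\|^2$ and the expected cost by $H$. Stability gives the claim.

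(b) Assume $0<\pi<1$, the other cases being trivial. Applying (a) to $\{C',C\setminus C'\}$, we obtain

$$\pi^{-1}\|E[(x-u(C))1_{C'}]\|^2\le w\pi\ln(\mathrm e/\pi)\le2w\sqrt\pi.$$

(c) Split $C$ according to $\omega_i$, and add $i$ to $T$. Let $Q_i$ be the law of $\omega_i$ given $C$. The expected cost changes by $(1-\gamma/4)\lambda-D(Q_i\|P_i)$, where $D$ is the relative entropy. For this partition, stability gives

$$E\|\Delta\|^2+wD(Q_i\|P_i)\le w(1-\gamma/4)\lambda. \tag{8}$$

Fix $\sigma$, and write $q=P(\xi_i^\sigma=1\mid C)=tp$. Suppose $t<1$. The data processing inequality and $P(\xi_i^\sigma=1)\ge p>q$ give

$$D(Q_i\|P_i)\ge q\ln t+(1-q)\ln(1-q)+(1-q)\lambda\ge(1-3\sqrt t)\lambda.$$

Here we used $t\ln(1/t)\le\sqrt t$, $(1-q)\ln(1-q)\ge-q$, and $p\le\min(1,\lambda)$. By (8), $\sqrt t\ge\gamma/12$. Thus $q\ge\gamma^2p/144$, and this also holds when $t\ge1$.

Let $u'=E[x\mid C,\ \xi_i^\sigma=1]$. Since $x\in X$, we have $\sigma\phi_i^Tu'\le\rho_i$. Jensen's inequality and (8) give $q\|u'-u(C)\|^2\le w\lambda$. Hence

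$$\sigma\phi_i^Tu(C)\le\rho_i+\kappa\sqrt{w\lambda/q}\le\rho_i+\chi\sqrt w.$$

(d) For each subset $J$ of $I_b$, fix an orthonormal basis of the range of $\Pi_J$. Round the coordinates of $z=\Pi_J\Delta$ in this basis toward zero, to integer multiples of $\sqrt{2w}$. The resulting vector $\hat z$ satisfies

$$\|\hat z\|^2\le\hat z^T\Delta,\qquad\|z-\hat z\|^2\le2w|J|.$$

Let $\hat H$ be the entropy of $(J,\hat z)$. The first inequality, the Cauchy–Schwarz inequality, and (a) for the partition generated by $(J,\hat z)$ yield

$$E\|\hat z\|^2\le E\big\|E[\Delta\mid J,\hat z]\big\|^2\le w\hat H.$$

The weights $\mathrm e^{-1}(2\nu)^{-|J|}\exp(-\|\hat z\|^2/(2w))$ sum to at most one over all possible $(J,\hat z)$. This is because $\sum_{j\in\mathbf Z}\mathrm e^{-j^2}<2$ and $\sum_J\nu^{-|J|}\le\mathrm e$. Gibbs' inequality therefore gives

$$\hat H\le1+\ln(2\nu)E|J|+E\|\hat z\|^2/(2w).$$

Thus $E\|\hat z\|^2\le2w\{1+\ln(2\nu)E|J|\}$. The claim follows from $\|z\|^2\le2\|\hat z\|^2+4w|J|$. $\square$

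The next lemma bounds the variation of a martingale strictly before a stopping time. The last jump is compensated as in Gundy's decomposition$^{16)}$.

**Lemma 3.** Let $(M_k,\mathcal F_k)_{k\ge0}$ be a martingale on a finite probability space, and let $\tau\ge1$ be a stopping time, possibly infinite. Put

$$\pi_k=\operatorname{Prob}\{\tau=k\mid\mathcal F_{k-1}\},\qquad Z_k=(M_k-M_{k-1})1_{\{\tau=k\}},\qquad \bar Z_k=E[Z_k\mid\mathcal F_{k-1}].$$

Assume that, for some $\bar\rho\ge0$,

$$|M_k|\le\bar\rho+\chi\sqrt{w_k}\ \text{ on }\{k<\tau\},\qquad|\bar Z_k|\le\frac\chi6\sqrt{w_{k-1}}\,\pi_k^{3/4}.$$

Then, for $K\ge1$ and $\tau'=\min(\tau-1,K)$,

$$\Big(E\Big[M_0^2+\sum_{k=1}^{\tau'}(M_k-M_{k-1})^2\Big]\Big)^{1/2}\le\bar\rho+3\chi(Ew_{\tau'})^{1/2}. \tag{9}$$

*Proof:* Let $s=\sum_{k=1}^Kw_{k-1}\pi_k$, so that $Es\le Ew_{\tau'}$. For $k\le K$,

$$\sqrt{w_{k-1}}\,\pi_k^{3/4}\le\min\big(w_{k-1}^{1/2},\ s^{3/4}w_{k-1}^{-1/4}\big).$$

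Use the first bound when $w_{k-1}\le s$, and the second otherwise. The two geometric series sum to at most $\{2+(1-2^{-1/2})^{-1}\}\sqrt s\le6\sqrt s$. Hence $Z^*=\sum_{k=1}^K|\bar Z_k|$ satisfies

$$\|Z^*\|_{L^2}\le\chi(Ew_{\tau'})^{1/2}.$$

Let $g=M_{\tau'}+\sum_{k=1}^K\bar Z_k$ and $g_k=E[g\mid\mathcal F_k]$. Conditioning the identity $M_{\min(\tau,K)}=g+\sum_{k=1}^K(Z_k-\bar Z_k)$ on $\mathcal F_k$, we obtain

$$M_{\min(\tau,k)}=g_k+\sum_{j=1}^k(Z_j-\bar Z_j),\qquad 0\le k\le K.$$

Thus $M_0=g_0$, and $M_k-M_{k-1}=g_k-g_{k-1}-\bar Z_k$ for $1\le k\le\tau'$. By Minkowski's inequality and the orthogonality of the increments of $g_k$, the left side of (9) is at most

$$\|g\|_{L^2}+\|Z^*\|_{L^2}\le\|M_{\tau'}\|_{L^2}+2\|Z^*\|_{L^2}.$$

Since $|M_{\tau'}|\le\bar\rho+\chi\sqrt{w_{\tau'}}$, we obtain (9). $\square$

We can now prove the main result, which is stated in the original units.

**Theorem 2.** Consider the system (1) under Assumption A, and let $0<\gamma<1$. If

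$$p\ell\ge2\cdot10^6\,\gamma^{-6}\{\min(\kappa^2,m)+\ln m\}, \tag{10}$$

then

$$\operatorname{Prob}\{\operatorname{dia}\Omega^N\le2(1+\gamma)r\}\ge1-(1-p)^{(1-\gamma)\ell}. \tag{11}$$

*Proof:* If $m\le\kappa^2$, then (10) gives $(6\gamma^{-3/2})^m\mathrm e^{-\gamma p\ell/2}\le1$, and (11) follows from (5). So let $\kappa^2<m$, and adopt the normalization above. By Lemma 1 and the convexity of $X$, it suffices to derive a contradiction from

$$\ln(1/P(F))<(1-\gamma)\lambda\ell.$$

*Step 1: Successive splittings.* Let $(F,\emptyset)$ be the only cell of level $-1$. For $k\ge0$, obtain the cells of level $k$ by replacing each cell of level $k-1$ with a splitting of maximal $w_k$-value. These cells are $w_k$-stable.

We work conditionally on $F$. Let $\mathcal F_k$ be the $\sigma$-field generated by the partition of level $k$. Let $u_k=E[x\mid\mathcal F_k]$, let $T_k$ be the index set of the current cell of level $k$, and let $a_k$ be the expected cost of this cell. Comparison with the trivial splitting gives

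$$w_k(a_k-a_{k-1})\le E\|u_k\|^2-E\|u_{k-1}\|^2. \tag{12}$$

Moreover, $\|u_k\|\le1$, $a_{-1}<(1-\gamma)\lambda\ell$, and $a_k\ge(1-\gamma/4)\lambda E|T_k|$.

For $k=0$, (12) gives $a_0\le a_{-1}+1/w_0\le(1-3\gamma/4)\lambda\ell$. Summing (12) by parts, we also obtain

$$\frac34\sum_{k\ge0}w_ka_k\le1+w_0a_{-1}\le\frac4\gamma.$$

Consequently,

$$E|T_0|\le\Big(1-\frac\gamma2\Big)\ell,\qquad\sum_{k\ge0}w_kE|T_k|\le\frac8{\gamma\lambda}. \tag{13}$$

*Step 2: Choice of a window.* Let $F_b\subset F$ be the event $T_0\cap I_b=\emptyset$. The first inequality of (13) gives $\sum_bP(F_b\mid F)\ge\gamma\ell/2$. By the second, there is a $b$ with $P(F_b\mid F)>0$ such that

$$W\doteq\sum_{k\ge0}w_kE'|J_k|\le\frac{16}{\gamma^2\lambda\ell}, \tag{14}$$

where $J_k=T_k\cap I_b$ and $E'=E[\,\cdot\mid F_b]$. Since $F_b\in\mathcal F_0$, conditioning on $F_b$ does not change the conditional law inside any cell of level $k\ge0$ contained in $F_b$. In particular, $(u_k)_{k\ge0}$ remains a martingale.

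*Step 3: Growth of the conditional mean.* Let $\Delta_k=u_k-u_{k-1}$. For $i\in I_b$, let $\tau_i=\inf\{k\ge0:i\in T_k\}$, which is at least one on $F_b$. Fix $K\ge1$ and put $\tau_i'=\min(\tau_i-1,K)$. We apply (7) to $u_0$ with $J=\emptyset$, and to $\Delta_k$ with $J=J_k$. The orthogonality of the increments gives

$$E'\|u_K\|^2\le\sum_{i\in I_b}E'\Big[(\phi_i^Tu_0)^2+\sum_{k=1}^{\tau_i'}(\phi_i^T\Delta_k)^2\Big]+\sum_{k=1}^KE'\|\Pi_{J_k}\Delta_k\|^2. \tag{15}$$

Lemma 3 applies to $M_k=\phi_i^Tu_k$, $\tau=\tau_i$, and $\bar\rho=\rho_i$. Its first hypothesis is Lemma 2(c). Its second follows from Lemma 2(b), applied to the event $\{\tau_i=k\}$ in each cell of level $k-1$, because $\sqrt2\,\kappa\le\chi/6$. We also have

$$\sum_{i\in I_b}E'w_{\tau_i'}\le4W+\nu w_K.$$

By Minkowski's inequality and (6), the first sum in (15) is therefore at most $(r+3\chi\sqrt{4W+\nu w_K})^2$.

By Lemma 2(d), the second sum in (15) is at most

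$$4\sum_{k\ge1}w_{k-1}\{1+(2+\ln\nu)E'|J_k|\}\le\frac{16}3w_0+16(2+\ln\nu)W\le\frac{720(1+\ln m)}{\gamma^2p\ell},$$

where we used (14), $\nu\le2m^2$, and $\lambda\ge p$.

*Step 4: The contradiction.* Lemma 2(a), applied to the partition into single outcomes, gives $E'\|x-u_K\|^2\le w_KN\ln4$. Hence $E'\|u_K\|^2\to1$ as $K\to\infty$. Passing to the limit in (15) and using (14), we find

$$1\le\Big(r+\frac{288\kappa}{\gamma^2\sqrt{p\ell}}\Big)^2+\frac{720(1+\ln m)}{\gamma^2p\ell}.$$

We have $r\le1-\gamma/2$. By (10), each of the two fractions is less than $\gamma/4$. The right side is thus less than $(1-\gamma/4)^2+\gamma/4<1$, which is a contradiction. $\square$

It follows that the confidence $1-\zeta$ is guaranteed for the diameter $2(1+\gamma)r$ whenever

$$\ell\ge\max\Big\{\frac{2\cdot10^6(m_e+\ln m)}{\gamma^6p},\ \frac{\ln\zeta}{(1-\gamma)\ln(1-p)}\Big\}. \tag{16}$$

For fixed $\gamma$, this is of order $p^{-1}\{m_e+\ln(m/\zeta)\}$, independently of the window length $n$. The following converse is proved in Appendix A.

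**Theorem 3.** Fix $m,\ell\ge1$, $\kappa\ge1$, $\Gamma\ge1$, $0<\zeta\le1/2$, and $0<p\le\min(1/2,1/m_e)$. Suppose that $\operatorname{Prob}\{\operatorname{dia}\Omega^N>2\Gamma r\}\le\zeta$ for every system which satisfies Assumption A with these $m,\kappa,p$ and with $n\le m+2$. Then

$$p\ell\ge\max\Big\{\frac14\ln\frac m\zeta,\ \frac{10^{-6}\,m_e}{\Gamma^2}\Big\}. \tag{17}$$

Thus (16) has the optimal worst case order in this range of $p$ and $\zeta$. In particular, the confidence in 3), which does not depend on $\kappa$, is not valid for all nonperiodic PE regressors. Dropping periodicity costs an additive term of order $m_e/p$ windows in the worst case.

The proof of Theorem 2 inspects samples out of their time order, so it does not cover regressors which depend on past errors. For these, Appendix B proves the following bound, which also contains no factor exponential in $m$.

**Theorem 4.** Let $(\mathcal H_i)$ be a filtration such that $\phi_i$ is $\mathcal H_{i-1}$-measurable and $(v_i,\eta_i)$ is $\mathcal H_i$-measurable. Assume that, almost surely, (2) holds with fixed $\alpha,\beta,n$ and $\operatorname{Prob}\{\xi_i^\sigma=1\mid\mathcal H_{i-1}\}\ge p$ for all $i,\sigma$. Let $0<\gamma<1$ and $d=\lceil\log_4(32n\kappa^2/\gamma^3)\rceil$. If

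$$p\ell\ge400\,\gamma^{-3}\kappa^2d\ln(2N+1), \tag{18}$$

then $\operatorname{Prob}\{\operatorname{dia}\Omega^N>2(1+\gamma)r\}\le d\,(1-p)^{(1-\gamma)\ell}$.

## 5. Numerical Example

We take the constants of the example in 3), namely $m=2$, $n=3$, $\alpha=\sqrt3$, $\beta=5$, and $\epsilon=0$. The vectors $\eta_i$ are independent and uniform on the disk of radius $\delta=0.1$. For $\rho=0$ and $\mu=0.005$, we have

$$p=\frac1\pi\Big(\cos^{-1}0.95-0.95\sqrt{0.0975}\Big)\approx0.00666.$$

For a periodic regressor, the theorem of 3) guarantees the diameter $0.05$ with confidence 90% at $\ell=608$.

Since $m$ is small, we use Theorem 1. Let $\mathcal A$ consist of eight equally spaced directions, so that $s=\cos(\pi/8)$. With $t=-\ell\ln(1-p)$ and $q=2/t$, the right side of (4) equals $2t^2\mathrm e^{2-t}$. This is below $0.1$ for $t\ge9.6$.

Hence $\ell=1437$ guarantees the diameter $2r/s\approx0.0442$ with confidence 90% for every deterministic PE regressor with these constants.

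## 6. Concluding Remarks

We have removed periodicity from the finite sample diameter bound of Kitamura and Fujisaki, at the price of an arbitrarily small enlargement of the diameter and larger constants in the sample size. For deterministic PE regressors and errors independent in time, a number of windows of order $p^{-1}\{\min(\kappa^2,m)+\ln(m/\zeta)\}$ is sufficient. For small $p$ and $\zeta\le1/2$, it is also necessary in the worst case. The constants have not been optimized, and the exact order for closed loop data is not determined here.

## References

1) E.-W. Bai, R. Tempo and H. Cho: Membership Set Estimators – Size, Optimal Inputs, Complexity and Relations with Least Squares, *IEEE Transactions on Circuits and Systems, Part I*, **42**-5, 266/277 (1995)
2) E.-W. Bai, H. Cho and R. Tempo: Convergence Properties of the Membership Set, *Automatica*, **34**-10, 1245/1249 (1998)
3) W. Kitamura and Y. Fujisaki: Convergence Properties of the Membership Set in the Presence of Disturbance and Parameter Uncertainty, *Transactions of the Society of Instrument and Control Engineers*, **39**-4, 382/387 (2003)
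4) H. Akçay: The Size of the Membership-Set in a Probabilistic Framework, *Automatica*, **40**-2, 253/260 (2004)
5) W. Kitamura, Y. Fujisaki and E.-W. Bai: The Size of the Membership Set in the Presence of Disturbance and Parameter Uncertainty, *Proceedings of the 44th IEEE Conference on Decision and Control*, 5698/5703 (2005)
6) Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman: Learning the Uncertainty Sets of Linear Control Systems via Set Membership – A Non-asymptotic Analysis, *Proceedings of the 41st International Conference on Machine Learning* (2024)
7) H. Xu and Y. Li: On the Sample Complexity of Set Membership Estimation for Linear Systems with Disturbances Bounded by Convex Sets, arXiv:2406.00574 (2024)
8) X. Zeng, J. Yu and N. Ozay: System Identification under Bounded Noise – Optimal Rates beyond Least Squares, arXiv:2503.16817 (2025)
9) M. Rudelson: Random Vectors in the Isotropic Position, *Journal of Functional Analysis*, **164**-1, 60/72 (1999)
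10) J. A. Tropp: User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics*, **12**-4, 389/434 (2012)
11) K. L. Clarkson and P. W. Shor: Applications of Random Sampling in Computational Geometry, II, *Discrete and Computational Geometry*, **4**, 387/421 (1989)
12) M. C. Campi and S. Garatti: The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs, *SIAM Journal on Optimization*, **19**-3, 1211/1230 (2008)
13) S. Hayakawa, T. Lyons and H. Oberhauser: Estimating the Probability That a Given Vector Is in the Convex Hull of a Random Sample, arXiv:2101.04250 (2021)
14) P. Raghavendra and N. Tan: Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies, *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012)
15) R. Eldan: Taming Correlations through Entropy-Efficient Measure Decompositions with Applications to Mean-Field Approximation, arXiv:1811.11530 (2018)
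16) R. F. Gundy: A Decomposition for $L^1$-Bounded Martingales, *Annals of Mathematical Statistics*, **39**-1, 134/138 (1968)
17) M. Ledoux and M. Talagrand: Probability in Banach Spaces, Springer-Verlag (1991)
18) S. Ben-David, D. Pál and S. Shalev-Shwartz: Agnostic Online Learning, *Proceedings of the 22nd Conference on Learning Theory* (2009)

## Appendix A. Proof of Theorem 3

We use two examples. In both, $\delta=\mu=0$, $\rho>0$, $\alpha=1$, and $\beta=\kappa$, so that $r=\sqrt n\rho$. We take $\epsilon=3\kappa\Gamma r$. The $v_i$ are independent, take each of the values $\pm(\epsilon-\rho)$ with probability $p$, and are zero otherwise. Let $e_1,\dots,e_m$ be the standard basis.

*The logarithmic term.* Let $n=m$, and let the regressor cycle through $e_1,\dots,e_m$. If no sample with $\phi_i=e_j$ has $v_i>0$, then both $\theta$ and $\theta-\epsilon e_j$ lie in $\Omega^N$, and the diameter exceeds $2\Gamma r$. Therefore

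$$\zeta\ge1-\{1-(1-p)^\ell\}^m\ge1-\exp\{-m(1-p)^\ell\}.$$

Since $\zeta\le1/2$, this gives $m(1-p)^\ell\le-\ln(1-\zeta)\le\sqrt2\,\zeta$. Using $-\ln(1-p)\le2p$ and $m/\zeta\ge2$, we obtain $p\ell\ge\frac14\ln(m/\zeta)$.

*The term $m_e$.* If $m=1$ or $\kappa<2$, then $m_e<4$, and (17) follows from the preceding bound. So let $m'=m-1\ge1$ and $\kappa\ge2$, and suppose that $p\ell<10^{-6}m_e/\Gamma^2$.

Put $L=(\kappa^2/2-1)^{1/2}\ge\kappa/2$. Let $f_1,f_2,\dots$ be independent of each other and of the disturbance, and uniform on $\{0\}\times\{\pm1/\sqrt{m'}\}^{m'}$. The regressor consists of the consecutive cycles

$$\frac{e_1+Lf_k}{\sqrt2},\quad\frac{e_1-Lf_k}{\sqrt2},\quad e_2,\ \dots,\ e_m\qquad(k=1,2,\dots).$$

We call the first two vectors of a cycle a *pair*. Any $n=m+2$ consecutive regressors consist of one complete pair, the vectors $e_2,\dots,e_m$, and one further vector $\phi$. The sum in (2) is then $I+L^2f_kf_k^T+\phi\phi^T$. It lies between $I$ and $2(1+L^2)I=\kappa^2I$, so the regressor is PE for every choice of the $f_k$.

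The first $N$ samples meet at most $2\ell$ pairs. Call a member of a pair *active* if its disturbance is nonzero, and let $s$ be the number of active members among these samples. Since $Es\le8p\ell$, we have $s\le64p\ell$ with probability at least $7/8$. The probability that some pair has two active members is at most $8p^2\ell\le8\cdot10^{-6}$. We condition on a disturbance sequence for which $s\le64p\ell$ and no pair has two active members.

Suppose $s\ge1$. Let $U\in\{\pm1\}^{m'\times s}$ have as its columns the sign patterns of the vectors $\pm f_k$ occurring in the active members. Its entries are independent uniform signs. Denote its rows by $U_j$, and put

$$Y=\sup_{\|a\|\le1}\Big(E|U_1a|-\frac1{m'}\sum_{j=1}^{m'}|U_ja|\Big)\ge0.$$

Let $\varepsilon_j$ be further independent uniform signs. The symmetrization and contraction inequalities$^{17)}$ give, respectively, the first two steps of

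$$EY\le\frac2{m'}E\sup_{\|a\|\le1}\sum_j\varepsilon_j|U_ja|\le\frac2{m'}E\Big\|\sum_j\varepsilon_jU_j\Big\|\le2\sqrt{\frac s{m'}}.$$

Since $s\le128\cdot10^{-6}m'$, Markov's inequality shows that $Y\le1/4$ with probability at least $0.9$. Khintchine's inequality gives $E|U_1a|\ge\|a\|/2$. Hence, when $Y\le1/4$,

$$\|Ua\|_1\ge m'\|a\|/4\quad\text{for all }a\in\mathbf R^s.$$

The support function of the convex set $U^T[-\rho,\rho]^{m'}$ is $\rho\|Ua\|_1$. This set therefore contains the ball of radius $\rho m'/4$ about the origin.

Let $R=2\Gamma r$. The vector in $\mathbf R^s$ with all entries equal to $-R\sqrt{m'}/L$ has norm

$$R\sqrt{sm'}/L\le4\Gamma\rho m'\sqrt s/L\le\rho m'/4,$$

where we used $n\le4m'$ and $\sqrt s\le0.016L/\Gamma$. It thus equals $U^Tz$ for some $z\in[-\rho,\rho]^{m'}$. If $s=0$, we take $z=0$.

The vector $x=(R,z)$ is orthogonal to every active member, and $|e_j^Tx|\le\rho$ for $j\ge2$. Hence $|\phi_i^Tx|\le\rho$ whenever $v_i\ne0$. For the other samples, $|\phi_i^Tx|\le\kappa\|x\|\le\epsilon$. It follows that $\theta\pm x\in\Omega^N$, and the diameter exceeds $2\Gamma r$.

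Altogether, this happens with probability greater than $1/2$. By Fubini's theorem, the same is true for some deterministic choice of the $f_k$. This contradicts $\zeta\le1/2$. $\square$

## Appendix B. Proof of Theorem 4

We rescale so that (6) holds, without deleting any index. The proof encodes a vector by the corrections of a perceptron, a device borrowed from online learning$^{18)}$. Put $\Lambda=p^{-1}\ln(2N+1)\ge1$.

Fix $j\in\{1,\dots,d\}$, and let $t_j=\kappa2^{-j}$. For a sequence $s\in\{0,\pm1\}^N$ with at most $4^j$ nonzero entries, define

$$z_i=\frac{t_j}{\kappa^2}\sum_{k<i}s_k\phi_k,\qquad\sigma_i=\operatorname{sign}\phi_i^Tz_i.$$

Call the time $i$ *critical* if $s_i=0$ and $|\phi_i^Tz_i|>\rho_i+t_j$. This event and $\sigma_i$ are $\mathcal H_{i-1}$-measurable. The running product of $(1-\xi_i^{\sigma_i})/(1-p)$ over the critical times is therefore a nonnegative supermartingale starting from one.

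Call $s$ *bad* if it has at least $(1-\gamma)\ell+4^j\Lambda$ critical times and $\xi_i^{\sigma_i}=0$ at all of them. By Markov's inequality, this has probability at most

$$(1-p)^{(1-\gamma)\ell}(2N+1)^{-4^j}.$$

There are at most $(2N+1)^{4^j}$ sequences for each $j$. Thus, outside an event of probability at most $d(1-p)^{(1-\gamma)\ell}$, no sequence is bad for any $j$. We show that $X$ then contains no unit vector.

Suppose that $x\in X$ is a unit vector, and let $h_i=\max(|\phi_i^Tx|-\rho_i,0)\le\kappa$. For each $j$, construct $s$ recursively. If $|\phi_i^T(x-z_i)|>t_j$, set $s_i=\operatorname{sign}\phi_i^T(x-z_i)$. Otherwise set $s_i=0$. Each nonzero entry decreases $\|x-z_i\|^2$ by at least $t_j^2/\kappa^2=4^{-j}$, so there are at most $4^j$ of them.

At a critical time of this sequence, $\sigma_i\phi_i^Tx>\rho_i$, and hence $\xi_i^{\sigma_i}=0$. Also, every $i$ with $h_i>2t_j$ either is critical or has $s_i\ne0$. Since $s$ is not bad,

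$$\#\{i:h_i>2t_j\}\le(1-\gamma)\ell+4^j(\Lambda+1).$$

Discard the $\lfloor(1-\gamma)\ell\rfloor$ largest of the $h_i$. Among the remaining ones, at most $3\cdot4^j\Lambda$ exceed $2t_j$. Each remaining $h_i$ either is at most $2t_d$ or lies in $(2t_j,4t_j]$ for some $j\le d$. By (18) and the definition of $d$, the sum of their squares is at most

$$48\kappa^2d\Lambda+4Nt_d^2<\gamma^3\ell/4.$$

On the other hand, at least $\gamma\ell$ windows contain no discarded index. In each of them, (6) gives

$$\Big(\sum_{i\in I_b}h_i^2\Big)^{1/2}\ge1-r\ge\frac\gamma2.$$

The same sum of squares is therefore at least $\gamma^3\ell/4$, which is a contradiction. Lemma 1 and the convexity of $X$ complete the proof. $\square$
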